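\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\Pos}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\tot}{\mathrm{tot}}
\newcommand{\nrm}[1]{\|#1\|}

\begin{document}

\title{Universal Pulses and Critical Length in\\
Weakly Activated Multisite Phosphorylation Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a weakly activated cascade of one-site kinases, every step lengthens
the signal. We study the weak activation limit for kinases with several
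sequential sites, in a mass action model without feedback or enzyme
complexes. Suppose that the off rates are bounded above and below, the
number of sites is bounded, and multisite steps occur with bounded gaps.
Then, for every bounded, exponentially decaying input, the signal duration
stays bounded as the cascade grows, and the shape of the output becomes
independent of the input exponentially fast. Identical steps produce a
single traveling pulse, which is explicit for independent identical sites.
They erase a long rectangular stimulus at a sharp critical length, which
we compute.
\end{abstract}

\section{Introduction}

The response of a cell to a stimulus often depends on how long the last
kinase of a cascade stays active. Heinrich, Neel and Rapoport~\cite{hnr}
measured this duration by the standard deviation $\sigma$ of the time
course. Chaves, Sontag and Dinerstein~\cite{csd} studied its minimization
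for the weakly activated cascade $X_i'=\alpha_iX_{i-1}-\beta_iX_i$ with
input $X_0=R$. In that model
\begin{equation}\label{eq-additive}
 \sigma(X_n)^2=\sigma(R)^2+\sum_{i=1}^n\beta_i^{-2},
\end{equation}
so the duration of the input is never lost and every step adds to it.
For on rates $\alpha$ and gain $K=\prod\alpha/\beta_i>1$, their optimal
cascade has equal off rates and length close to $2\ln K$, and it still has
$\sigma^2\ge 2e\ln K/\alpha^2$. The linear theory is developed further
in~\cite{bdb,locasale}.

Linearity requires that each kinase be activated at a single site. In the
MAPK pathway, however, both MEK and ERK need two
phosphorylations~\cite{hf}. We ask what replaces (\ref{eq-additive}), and
what the role of the length becomes, when the same limit of weak
activation is taken for such kinases.

Let kinase $i$ have $m_i$ sites, which are phosphorylated one at a time in
a fixed order. Write $X_{i,j}$ for the form with $j$ phosphorylated sites,
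$X_i=X_{i,m_i}$ for the active form, and $X_0=R$. As in~\cite{hnr,csd},
enzyme complexes are neglected. The equations are
\begin{equation}\label{eq-full}
 X_{i,j}'=J_{i,j}-J_{i,j+1},\qquad
 J_{i,j}=\tilde\alpha_{i,j}X_{i-1}X_{i,j-1}-\beta_{i,j}X_{i,j},
\end{equation}
for $0\le j\le m_i$, with the convention $J_{i,0}=J_{i,m_i+1}=0$.
Initially $X_{i,0}=X_{\tot,i}$ and the other forms are absent. Step $i$ is
\emph{$\eps$-weakly activated} if
\begin{equation}\label{eq-weak}
 \tilde\alpha_{i,j}\,\sup_tX_{i-1}(t)\le\eps\,\beta_{i,j},
 \qquad j=1,\dots,m_i .
\end{equation}
Then $X_{i,j}=O(\eps^jX_{\tot,i})$, and to leading order
\begin{equation}\label{eq-model}
 X_{i,0}\equiv X_{\tot,i},\qquad
 X_{i,j}'=\tilde\alpha_{i,j}X_{i-1}X_{i,j-1}-\beta_{i,j}X_{i,j},
 \quad j=1,\dots,m_i .
\end{equation}
This is the model of~\cite{csd} if all $m_i=1$. Otherwise it is nonlinear,
however weak the activation. We consider an infinite sequence of steps,
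whose first $n$ members form the cascade of length $n$, and we assume
throughout:
\begin{itemize}
\item[(H)] $0<\beta_-\le\beta_{i,j}\le\beta_+$ and $m_i\le M$ for all
$i,j$, and among any $M$ consecutive steps at least one has $m_i\ge2$.
\end{itemize}
An \emph{input} is a bounded measurable $R\ge0$ which vanishes for $t<0$,
is not zero almost everywhere, and is $O(e^{-\gamma t})$ for some
$\gamma>0$. It may have any number of peaks.

The steady state ultrasensitivity of multisite cascades is well
known~\cite{hf}. Concerning their dynamics, Frey et al.~\cite{frey}
compare signaling time and duration for different lengths and numbers of
sites. Armbruster, Nagy and Young~\cite{any} show that a few
Michaelis--Menten layers turn a variety of inputs into sigmoidal switching
curves, and Jayathilaka and Flegg~\cite{jf} study traveling fronts between
two stable states of long pathways. The closest mathematical work we know
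concerns the composition of a fixed symmetric convolution with a
superlinear function. Herrmann and Matthies~\cite{hm} prove uniqueness of
even unimodal fixed points for a piecewise linear nonlinearity. Butler et
al.~\cite{bkrs} prove that the normalized iterates of
$f\mapsto(1_{\{-1,0,1\}}*f)^d$, started from a point mass, converge for
$2\le d\le7$ but not for $d\ge8$. We know of no earlier theorem on the
limiting shape of pulses in (\ref{eq-model}), where the steps are
asymmetric in time and may all be different.

Sections~\ref{sec-map} and~\ref{sec-shape} describe the input-to-output
map and our measures of a signal. In Section~\ref{sec-memory} we prove
that, under (H), the cascade (\ref{eq-model}) retains only an amplitude and
a time shift from its input. Section~\ref{sec-identical} identifies the
limiting pulse for identical steps, and Section~\ref{sec-length} finds the
length at which such a cascade erases a long stimulus.
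Section~\ref{sec-saturation} returns to (\ref{eq-full}), with an error
bound that is uniform in the length as long as every step is weakly
activated. Technical estimates are proved in the appendices.

\section{The input-to-output map}\label{sec-map}

The letters $c,C$ denote positive constants which depend only on
$M,\beta_\pm$ and on any parameters indicated. We write
$f^{[a]}(t)=f(t-a)$, and define the filter
\[
 \F_\beta f(t)=\int_0^\infty\beta e^{-\beta s}f(t-s)\,ds .
\]
A step with $m$ sites and off rates $\beta_1,\dots,\beta_m$ acts by
\begin{equation}\label{eq-T}
 y_0=1,\qquad y_j=\F_{\beta_j}(f\,y_{j-1}),\qquad \T f=y_m .
\end{equation}
In (\ref{eq-model}), $X_i$ is a constant multiple of $\T_iX_{i-1}$. Since
$\T_i$ is homogeneous, the on rates and total concentrations affect only
the amplitude.

Let $\xi_j$ be independent exponential random variables with rates
$\beta_j$, and put $S_j=\xi_j+\dots+\xi_m$. Then
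$\T f(t)=\E\prod_jf(t-S_j)$. By iteration, a composition $U$ of $k\ge1$
consecutive steps has the form
\begin{equation}\label{eq-rep}
 Uf(t)=\E\prod_{\nu=1}^Nf(t-S_\nu),
\end{equation}
where $N$ is the product of the numbers of sites. Each $S_\nu$ is a sum of
between $k$ and $kM$ independent exponential variables with rates in
$[\beta_-,\beta_+]$. By (H), $N\ge2$ if $k\ge M$, and $N\ge4$ if
$k\ge2M$. If $0\le f\le1$, then all intermediate signals lie in $[0,1]$.

For an exponent $0<\mu\le\beta_-/4$ and a center $o\in\R$, set
\[
 \nrm{u}_o=\sup_t e^{\mu|t-o|}|u(t)| .
\]
Moving the center by $a$ changes this norm by a factor of at most
$e^{\mu|a|}$.

\begin{lemma}\label{lm-basic}
Let $U$ consist of $k\ge1$ consecutive steps.
\begin{itemize}
\item[(a)] If $\nrm f_o,\nrm g_o\le B$, then $u=Uf-Ug$ satisfies
$|u|+|u'|\le C(k,B)\nrm{f-g}_o\,e^{-\mu|t-o|}$. If $N\ge2$, the last
factor may be replaced by $e^{-2\mu|t-o|}$.
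\item[(b)] If $|f|\le1$ and $f$ is $B$-Lipschitz, then $(Uf)'$ is
$C(k,B)$-Lipschitz.
\item[(c)] If $f\ge0$, and $f\ge c_0>0$ on $[p,q]$, then $Uf$ and all
intermediate signals are at least $c(k,c_0,\eta)$ on $[p+\eta,q]$, for
each $\eta>0$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $(Uf)'=\beta(Vf-Uf)$, where $Vf$ is the signal entering the last
filter. It has the form (\ref{eq-rep}) with the same $N$ and smaller
delays. This gives (b). For (a), expand the difference of the products as
a telescoping sum. In each term keep the decay of the factor $f-g$ and,
if $N\ge2$, of one other factor. Then use
$\E e^{2\mu S_\nu}\le2^{kM}$ and the Cauchy--Schwarz inequality. For (c),
restrict the expectation to the event that all delays are at most $\eta$.
\end{proof}

Pointwise comparison of solutions says little about their shapes, because
a ratio of amplitudes is raised to the power $m_i$ at every step. We use
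an order that ignores amplitudes. Let $\Pos$ be the set of bounded
functions $f$ which vanish before some finite time $t_f$, and are positive
and locally Lipschitz after it. Put $w_f=f'/f$ on $(t_f,\infty)$ and
$w_f=+\infty$ elsewhere, and define
\[
 f\preceq g\quad\Longleftrightarrow\quad w_f\le w_g\ \text{ a.e.}
\]
Equivalently, $f(t)g(s)\le f(s)g(t)$ for almost all $s<t$. This is the
likelihood ratio order. A function $f\in\Pos$ is log-concave exactly when
$f\preceq f^{[a]}$ for all $a>0$. The next lemma is a case of classical
total positivity~\cite{karlin}.

\begin{lemma}\label{lm-order}
Every step maps inputs and elements of $\Pos$ into $\Pos$, with
$w_{\T f}\ge-\beta_m$. It commutes with translations, and it preserves
$\preceq$ and log-concavity.
\end{lemma}

\begin{proof}
The first assertions follow from (\ref{eq-T}) and
$w_{\F_\beta f}=\beta f/\F_\beta f-\beta$. Products preserve $\preceq$
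because $w_{fg}=w_f+w_g$. Filters preserve it because, if $f\preceq g$ and
$t>t_g$,
\begin{equation}\label{eq-wronski}
 w_{\F_\beta g}(t)-w_{\F_\beta f}(t)
 =\frac{\beta^2}{\F_\beta f(t)\,\F_\beta g(t)}
 \int_{-\infty}^te^{-\beta(t-s)}\,[f(s)g(t)-f(t)g(s)]\,ds\ \ge0 .
\end{equation}
Products and convolutions of log-concave functions are log-concave.
\end{proof}

If $w_f\ge-\beta_+$, then $f(t)\ge f(p)e^{-\beta_+(t-p)}$ for $t\ge p$.
For such $f$, a lower bound at one point is enough to apply
Lemma~\ref{lm-basic}(c).

\section{Signaling time, signal duration and signal shape}\label{sec-shape}

\begin{definition}
For a signal $f$, let $\bar f=f/\int f$. The \emph{signaling time}
$\tau(f)$ and the \emph{duration} $\sigma(f)$ are the mean and the standard
deviation of $\bar f$, as in~\cite{hnr,csd}. Set
\[
 \Delta(f,g)=\int|\bar f-\bar g|+|\tau(f)-\tau(g)|+|\sigma(f)-\sigma(g)|,
 \qquad \Delta_0(f,g)=\inf_a\Delta(f,g^{[a]}).
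\]
\end{definition}

Both $\Delta$ and $\Delta_0$ satisfy the triangle inequality. We take $X_n$
itself as the output. The leaky integrator with rate $\ell$ appended
in~\cite{csd} would add $1/\ell$ to $\tau$ and $1/\ell^2$ to $\sigma^2$.

\begin{definition}
A \emph{pulse} is an integrable, log-concave, right-continuous $f\in\Pos$
with $w_f\ge-\beta_+$. Its \emph{peak time} is its first maximum point.
Its \emph{width} $\omega(f)$ is the length of the interval
$\{f\ge0.9\max f\}$. An \emph{orbit} is a sequence of pulses
$(G_n)_{n\ge l}$ with $\max G_n=1$ and $G_{n+1}\propto\T_{n+1}G_n$. The
\emph{age} of $G_n$ is $n-l$.
\end{definition}

The \emph{impulse response} is the orbit which starts from
$G_1(t)=e^{-\beta_{1,m_1}t}1_{t\ge0}$. This is the shape of $X_1$ in the
limit of a very brief stimulus.

Multisite steps narrow any wide pulse by a definite amount. This leads to
the following lemma, proved in Appendix~\ref{app-width}.

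\begin{lemma}\label{lm-width}
There are constants $\omega_*,C_*$ with the following property. Let $f$
be a pulse and let $U$ consist of $k\ge0$ consecutive steps. If
$k\ge C_*\omega(f)$, or if $\omega(f)\le1/\beta_-$, then
$\omega(Uf)\le\omega_*$.
\end{lemma}

Call an orbit \emph{regular} if all its widths are at most $\omega_*$.
The impulse response is regular, and every orbit is regular from some step
on. We now fix
\[
 \mu=\min\{\beta_-/4,\ 1/(20\omega_*)\}.
\]
The words ``old enough'' will mean that the age exceeds a number which
depends only on $M,\beta_\pm$ and the parameters named in the statement.
The next lemma is proved in Appendix~\ref{app-regular}.

\begin{lemma}\label{lm-regular}
Let $(G_n)$ be a regular orbit with peak times $o_n$, and let $D,L>0$.
\begin{itemize}
\item[(a)] $G_n\le2e^{-2\mu|t-o_n|}$. Also $w_{G_n}\ge2\mu$ for
$t<o_n-\omega_*$, and $w_{G_n}\le-2\mu$ for $t>o_n+\omega_*$. At ages
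greater than $M$,
\[
 |G_n'|\le Ce^{-2\mu|t-o_n|},\qquad c\le o_{n+1}-o_n\le C .
\]
\item[(b)] If $G_n$ is old enough, then $G_n\ge c(L)$ and
$c(L)\le-w_{G_n}'\le C(L)$ on $[o_n-L,o_n+L]$.
\item[(c)] If $G_n$ is old enough, $0\le d\le D$,
$G_n\preceq W\preceq G_n^{[d]}$ and $\max W=1$, then
\[
 \min\{G_n,G_n^{[d]}\}\le W\le\max_{0\le a\le d}G_n^{[a]},
 \qquad \nrm{W-G_n}_{o_n}\le C(D)\,d .
\]
\item[(d)] There is $k=k(D,L)\ge M$ with the following property. Let
$G_n$ be old enough and $W$ as in (c). Put $H=G_{n+k}$, and let $Q$ be the
image of $W$ under the next $k$ steps. Then one of the inequalities
\[
 w_Q-w_H\ge c(D,L)\,d,\qquad w_{H^{[d]}}-w_Q\ge c(D,L)\,d
\]
holds on all of $[o_{n+k}-L,\,o_{n+k}+L]$.
\end{itemize}
\end{lemma}

\section{Loss of memory along the cascade}\label{sec-memory}

\begin{theorem}\label{th-memory}
Consider the cascade (\ref{eq-model}) under (H), with impulse response
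$(G_n)$. There are $C_0$ and $\rho\in(0,1)$, depending only on
$M,\beta_\pm$, such that:
\begin{itemize}
\item[1.] $1/\beta_+\le\sigma(G_n)\le C_0$ for all $n$.
\item[2.] For every input $R$ there are numbers $\theta_R$ and $C_R$,
independent of $n$, such that
\[
 \Delta\big(X_n,\,G_n^{[\theta_R]}\big)\le C_R\,\rho^n\qquad\text{for all }n .
\]
\item[3.] If a second cascade satisfies (H) and agrees with the first
after step $l$, then its impulse response $(\tilde G_n)$ satisfies
$\Delta_0(G_n,\tilde G_n)\le C_0\,\rho^{\,n-l}$ for $n\ge l$.
\end{itemize}
\end{theorem}

Each part contrasts with (\ref{eq-additive}). The duration does not grow
without bound with the length. The contribution of the input to it decays
exponentially, and so does the contribution of the early off rates. In
particular, the duration is set by the last steps, whereas in the linear
model the order of the steps is irrelevant.

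To prove the theorem we trap the signal between two translates of $G_n$
and move these together. This follows the squeezing method for bistable
fronts~\cite{fm,chen}, applied here to $w_f$ instead of $f$. Translates of
a logarithmic derivative are also used by Lu~\cite{lu} to control an
iteration for the Hardy--Littlewood--Sobolev inequality. Our trap cannot be
tightened on the whole time axis, since the starting time $t_f$ never
changes along the cascade. We therefore allow a remainder.

\begin{definition}
Fix a regular orbit. A function $Z\ge0$ has \emph{type} $(d,r)$ at step
$n$ and \emph{phase} $a$ if there are $\kappa>0$ and $W\in\Pos$ with
\[
 \max W=1,\qquad G_n^{[a]}\preceq W\preceq G_n^{[a+d]},\qquad
 \nrm{\kappa Z-W}_{o_n+a}\le r .
\]
\end{definition}

Suppose that $d\le D$, $r\le1/4$, and $G_n$ is old enough. Then
$\nrm{\kappa Z-G_n^{[a]}}_{o_n+a}\le C(D)(d+r)$ by
Lemma~\ref{lm-regular}(c). Moreover $\kappa Z\ge1/4$ on an interval of
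length $(\ln2)/\beta_+$. The norm controls the moments of orders $0,1,2$,
and the output of a filter has duration at least $1/\beta_+$. Hence
Lemma~\ref{lm-basic}(a),(c) gives, for the composition $U$ of the next
$k\ge0$ steps,
\begin{equation}\label{eq-type}
 \Delta\big(UZ,\,G_{n+k}^{[a]}\big)\le C(k,D)\,(d+r).
\end{equation}

There are two problems to solve:
\begin{itemize}
\item[(P1)] reduce $r$, at the price of a proportional increase in $d$;
\item[(P2)] reduce $d$, at the price of a remainder much smaller than the
reduction.
\end{itemize}
Both solutions use the following replacement of tails.

\begin{lemma}\label{lm-glue}
Let $H$ belong to a regular orbit and have peak time $0$. Let
$-1\le a\le b\le D+1$ and $L\ge\omega_*+D+2$. Suppose that
$H^{[a]}\preceq Q\preceq H^{[b]}$ and $t_Q<-L$. Let $P$ be positive and
Lipschitz on $[-L,L]$, with
\[
 w_{H^{[a]}}\le w_P\le w_{H^{[b]}}\ \text{ on }[-L,L],\qquad
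 |P-Q|\le\zeta e^{-2\mu|t|}\ \text{ on }\R .
\]
Then there is $\tilde W$, equal to $P$ on $[-L,L]$, with
$H^{[a]}\preceq\tilde W\preceq H^{[b]}$ and
$\nrm{P-\tilde W}_0\le2\zeta e^{-\mu L}$.
\end{lemma}

\begin{proof}
For $\pm t>L$ put $\tilde W(t)=Q(t)P(\pm L)/Q(\pm L)$. The order relations
hold on each of the three intervals. By Lemma~\ref{lm-regular}(a),
$Q(t)/Q(\pm L)\le e^{-2\mu(|t|-L)}$ for $\pm t>L$. For these $t$,
\[
 |P-\tilde W|(t)\le|P-Q|(t)+|P-Q|(\pm L)\,\frac{Q(t)}{Q(\pm L)}
 \le2\zeta e^{-2\mu|t|}. \qedhere
\]
\end{proof}

\subsection{Solving (P1): absorbing the remainder}

\begin{lemma}\label{lm-absorb}
For each $D$ there are $A\ge1$ and $r_0\in(0,1/4]$ with the following
property. Let $G_n$ be old enough, and let $Z$ have type $(d,r)$ at step
$n$ and phase $a$, with $d\le D$ and $r\le r_0$. Then $M$ steps later its
image has type $(d+2Ar,\,r/2)$ at phase $a-Ar$.
\end{lemma}

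\begin{proof}
By translating and rescaling we may assume $a=0$, $o_{n+M}=0$ and
$\kappa=1$. Let $U$ consist of the next $M$ steps, and put $H=G_{n+M}$,
$P=UZ$, $Q=UW$. Then $H\preceq Q\preceq H^{[d]}$. By
Lemmas~\ref{lm-basic} and~\ref{lm-regular},
\[
 |P-Q|+|P'-Q'|\le C_1r\,e^{-2\mu|t|},\qquad |Q'|\le C_1,\qquad
 \max Q\ge c_1,
\]
where $c_1,C_1$ depend on $D$. Choose $L\ge\omega_*+D+2$ so large that
$8C_1e^{\mu}e^{-\mu L}\le c_1$.

On $[-L,L]$ we have $Q\ge c(D,L)$, by Lemma~\ref{lm-regular}(b),(c). So,
for $r_0$ small, $P$ is positive there and $|w_P-w_Q|\le C_2r$, with
$C_2=C_2(D,L)$. On $[-L-D-1,L+1]$ we have $-w_H'\ge c_2=c_2(D,L)$. Take
$A=\max\{1,C_2/c_2\}$ and $r_0\le1/A$. Then
\[
 w_H(t+Ar)\le w_P(t)\le w_H(t-d-Ar),\qquad |t|\le L .
\]
Lemma~\ref{lm-glue} gives $\tilde W$ between $H^{[-Ar]}$ and
$H^{[d+Ar]}$ with $\nrm{P-\tilde W}_0\le2C_1re^{-\mu L}$. For $r_0$ small,
$\max\tilde W\ge c_1/2$. Dividing by $\max\tilde W$ and moving the center
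to $-Ar$ multiplies the error by at most $2e^\mu/c_1$. The result is at
most $r/2$.
\end{proof}

\subsection{Solving (P2): tightening the trap}

\begin{lemma}\label{lm-tighten}
For all $D,\eta>0$ there are $k$ and $\delta_0\in(0,1)$ with the following
property. Let $G_n$ be old enough, let $W$ have type $(d,0)$ at step $n$
and phase $a$, with $d\le D$, and let $0<\delta\le\delta_0$. Then $k$ steps
later its image has type $((1-\delta)d,\ \eta\delta d)$ at phase $a$ or
$a+\delta d$.
\end{lemma}

\begin{proof}
Let $L\ge\omega_*+D+2$, to be fixed below, and take $k$ from
Lemma~\ref{lm-regular}(d). Assume $a=0$ and $o_{n+k}=0$. Put $H=G_{n+k}$,
and let $Q$ be the image of $W$, normalized to have maximum $1$. Then
$H\preceq Q\preceq H^{[d]}$. The same trapping holds $M$ steps earlier, so
Lemmas~\ref{lm-basic} and~\ref{lm-regular}, applied to the last $M$ steps
only, give
\begin{equation}\label{eq-Q}
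 Q+|Q'|\le C(D)\,e^{-2\mu|t|} .
\end{equation}
The constant does not depend on $k$ or $L$.

Put $h=\delta d$. For $\delta_0$ small we have $h\le1$ and
$H(-h)\ge1-Ch\ge1/2$. Define $\tilde Q\in\Pos$ by
\[
 \tilde Q(0)=Q(0),\qquad w_{\tilde Q}=\max\{w_Q,\,w_{H^{[h]}}\}.
\]
Then
\begin{equation}\label{eq-two}
 H^{[h]}\preceq\tilde Q\preceq H^{[d]},\qquad
 H\preceq\tilde Q^{[-h]}\preceq H^{[d-h]} .
\end{equation}
Where $\tilde Q>0$ we have $0\le w_{\tilde Q}-w_Q\le w_{H^{[h]}}-w_H$.
Integrating from $0$, we see that $\tilde Q(t)/Q(t)$ lies between $1$ and
\[
 \frac{H(t-h)}{H(t)\,H(-h)} .
\]
This remains true if $\tilde Q(t)=0<Q(t)$, for then $H(t-h)=0$. For $t>0$
the displayed ratio lies in $[1,\,e^{\beta_+h}/H(-h)]$, so
$|Q-\tilde Q|\le ChQ$. For $t<0$ it lies in $[H(t-h)/H(t),\,1]$, and
$Q\le H$ by Lemma~\ref{lm-regular}(c), so $|Q-\tilde Q|\le H-H^{[h]}$.
With (\ref{eq-Q}) and Lemma~\ref{lm-regular}(a), this gives
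\begin{equation}\label{eq-close}
 |Q-\tilde Q|+|Q-\tilde Q^{[-h]}|\le C_3\,h\,e^{-2\mu|t|},\qquad C_3=C_3(D).
\end{equation}
Now fix $L$ so large that $2C_3e^\mu e^{-\mu L}\le\eta$.

By Lemma~\ref{lm-regular}(d) and the upper bound for $-w_H'$ on
$[-L-D,L]$, we can decrease $\delta_0$ so that one of the relations
\[
 w_{H^{[h]}}\le w_Q\le w_{H^{[d]}},\qquad w_H\le w_Q\le w_{H^{[d-h]}}
\]
holds on all of $[-L,L]$. Use Lemma~\ref{lm-glue}, with (\ref{eq-two}) and
(\ref{eq-close}), to replace the tails of $Q$ by those of $\tilde Q$ in the
first case, and by those of $\tilde Q^{[-h]}$ in the second. The new
function has maximum $1$, since it equals $Q$ on $[0,d]$. After moving the
center by at most $h$, its distance from $Q$ is at most $\eta h$.
\end{proof}

\subsection{Proof of Theorem~\ref{th-memory}}

We combine the two lemmas by a weighted sum, in the spirit of the proof
of Harris' theorem in~\cite{hairer}.

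\begin{proposition}\label{pr-contract}
Given $D$, let $A,r_0$ be as in Lemma~\ref{lm-absorb}, and put
$\psi(d,r)=d+16Ar$. There are $k_*$ and $\delta\in(0,1)$ with the following
property. Let $G_n$ be old enough, and let $Z$ have type $(d,r)$ at step
$n$, with $\psi(d,r)\le D$ and $r\le r_0$. Then $k_*$ steps later its image
has a type $(d',r')$ with
\[
 \psi(d',r')\le(1-\delta/2)\,\psi(d,r),\qquad r'\le r_0/2,
\]
and the phase has moved by at most $\psi(d,r)$.
\end{proposition}

\begin{proof}
Take $k,\delta_0$ from Lemma~\ref{lm-tighten} with $\eta=1/(32A)$. Fix
$\delta\le\delta_0$ with $\eta\delta D\le r_0/4$. Applying
Lemma~\ref{lm-absorb} $j$ times gives the type $(d_1,2^{-j}r)$, where
$d_1=d+4Ar\le D$. Over the next $k$ steps, apply Lemma~\ref{lm-tighten} to
the trapped function, and Lemma~\ref{lm-basic}(a),(c) to the remainder
and the normalization. This gives the type
\[
 d'=(1-\delta)d_1,\qquad r'=\eta\delta d_1+C(k,D)\,2^{-j}r .
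\]
Choose $j$ with $C(k,D)2^{-j}\le1/4$, and put $k_*=jM+k$. Then
$r'\le r_0/2$, and
\[
 \psi(d',r')\le(1-\delta/2)d_1+4Ar\le(1-\delta/2)(d+12Ar).
\]
The phase has moved by at most $2Ar+\delta d_1\le\psi(d,r)$.
\end{proof}

Part 1 of the theorem follows from Lemmas~\ref{lm-width}
and~\ref{lm-regular}(a), since $\int G_n\ge1/\beta_+$ and a filter of rate
$\beta$ adds $\beta^{-2}$ to the variance.

For part 2, Lemma~\ref{lm-entry} in Appendix~\ref{app-entry} shows that
there is $D$ such that $G_n\preceq X_n\preceq G_n^{[D]}$ for all large $n$.
Thus $X_n$ has type $(D,0)$. Proposition~\ref{pr-contract} can be iterated,
and it makes $d$ and $r$ tend to zero. Once they are small enough, we
continue with the constants for $D=1$, which depend only on $M,\beta_\pm$.
With these constants put $\rho=(1-\delta/2)^{1/k_*}$. At the ends of the
successive blocks of $k_*$ steps, $d+r=O(\rho^n)$, and the phase is within
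$O(\rho^n)$ of a limit $\theta_R$. Part 2 now follows from (\ref{eq-type})
and the bound $\Delta(G_n^{[a]},G_n^{[b]})\le C|a-b|$.

Part 3 is a case of the following lemma, which we shall use again.

\begin{lemma}\label{lm-uniform}
Any two regular orbits $(F_n)_{n\ge l}$ and $(G_n)_{n\ge l}$ of the same
steps satisfy $\Delta_0(F_n,G_n)\le C\rho^{\,n-l}$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of pulses $f$ with $\max f=f(0)=1$ and
$f\le2e^{-2\mu|t|}$. Their widths are bounded. Let $f,g\in\mathcal K$ with
$\nrm{f-g}_0\le r_1$. After a bounded number of steps the orbit of $g$ is
regular and old enough. By Lemma~\ref{lm-basic}, the image of $f$ then has
type $(0,Cr_1)$ with respect to that orbit. Fix $r_1$ so small that
Proposition~\ref{pr-contract} applies with $D=1$. It follows that the
images of $f$ and $g$ after $k$ steps are at $\Delta_0$-distance at most
$C\rho^k$.

Choose $L$ with $2e^{-\mu L}\le r_1$. Follow the two given orbits for a
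bounded number of steps, and translate both peak times to $0$. By
Lemma~\ref{lm-regular} we obtain $F,G\in\mathcal K$ with $F,G\ge c(L)$ on
$[-L,L]$. Join $F$ to $G$ through the geometric means
$F^{1-j/J}G^{j/J}$, $0<j<J$, which also lie in $\mathcal K$. The weighted
difference of consecutive members of this chain is at most $2e^{-\mu L}$
outside $[-L,L]$, and at most $C(L)/J$ inside. For $J\ge C(L)/r_1$ the
first paragraph applies to every link, and the triangle inequality
finishes the proof. During the omitted steps $\Delta_0$ is bounded, by
Lemma~\ref{lm-regular}(a).
\end{proof}

\section{Cascades with identical steps}\label{sec-identical}

In this section and the next, all steps have the same number $m\ge2$ of
sites and the same off rates $\beta_1,\dots,\beta_m$. The on rates may
still vary. The case $\beta_j=j\beta$ describes independent identical
sites, each dephosphorylated at rate $\beta$.

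\begin{theorem}\label{th-pulse}
Consider (\ref{eq-model}) with identical steps and $m\ge2$.
\begin{itemize}
\item[1.] There are a log-concave probability density $\varphi$ and a lag
$\lambda>0$ such that $\T\varphi\propto\varphi^{[\lambda]}$ and, for every
input $R$,
\[
 \Delta\big(X_n,\ \varphi^{[n\lambda+\theta_R]}\big)\le C_R\,\rho^n .
\]
\item[2.] If $\beta_j=j\beta$, then
\[
 \varphi(t)\propto\exp\Big(-m\beta t-\frac{e^{-(m-1)\beta t}}{m-1}\Big),
 \qquad \lambda=\frac{\ln m}{(m-1)\beta},
\]
\[
 \sigma(\varphi)^2=\frac1{\beta^2}\sum_{k=1}^\infty\frac1{(1+k(m-1))^2}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
The input $R=G_1$ has outputs $X_n\propto G_{n+1}$. By
Theorem~\ref{th-memory}, there is $\lambda$ with
$\Delta(G_{n+1},G_n^{[\lambda]})\le C\rho^n$. So the densities
$\varphi_n=\bar G_n^{[-n\lambda]}$ converge in $L^1$ to some $\varphi$, and
their means and standard deviations converge, all at the rate $\rho^n$.
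Since $|\tau(G_n)-o_n|\le C$, the sequence $o_n-n\lambda$ is bounded.
Lemma~\ref{lm-regular}(a) then shows that $\lambda>0$, and that for large
$n$ the $\varphi_n$ are uniformly Lipschitz and bounded by
$Ce^{-2\mu|t|}$. Hence they converge uniformly, $\varphi$ is log-concave,
and $\Delta(\varphi_n,\varphi)\le C\rho^n$. We may pass to the limit in
$\T\varphi_n\propto\varphi_{n+1}^{[\lambda]}$. Theorem~\ref{th-memory} now
gives part 1.

Let $\beta_j=j\beta$ and $p=\F_\beta f$. Then
$(p^j)'=j\beta(fp^{j-1}-p^j)$, so $\T f=(\F_\beta f)^m$. With
$x=1-e^{-(m-1)\beta t}$ we have, for $t\ge0$,
\[
 \F_\beta\big(e^{-m\beta t}x^{N-1}\big)=\frac{e^{-\beta t}x^N}{(m-1)N}.
\]
By induction,
\begin{equation}\label{eq-explicit}
 G_n(t)\propto e^{-m\beta t}\big(1-e^{-(m-1)\beta t}\big)^{N_n-1},
 \qquad N_n=\frac{m^n-1}{m-1}.
\end{equation}
Replacing $t$ by $t+n\ln m/((m-1)\beta)$ and letting $n\to\infty$
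identifies $\lambda$ and $\varphi$. The Laplace transform of
(\ref{eq-explicit}) is a beta integral, proportional to
$\prod_{k=1}^{N_n}(s+(1+k(m-1))\beta)^{-1}$. Thus $\sigma(G_n)^2$ is the
sum of the first $N_n$ terms of the stated series.
\end{proof}

\begin{example}
For two independent sites, $\varphi$ is a translate of the square of a
Gumbel density, up to a factor. For every input,
\[
 \sigma(X_n)\to\frac1\beta\sqrt{\frac{\pi^2}6-1}\approx\frac{0.803}\beta,
 \qquad \tau(X_{n+1})-\tau(X_n)\to\frac{\ln2}\beta .
\]
The impulse response of $n$ such steps has the same shape as that of a
linear cascade with the $2^n-1$ off rates $2\beta,3\beta,\dots,2^n\beta$.
For $n=1,2,3$ this gives $\beta\sigma(G_n)\approx0.500,\ 0.651,\ 0.726$.
\end{example}

\section{The critical length}\label{sec-length}

We next ask how many steps are needed to turn a long stimulus into the
pulse $\varphi$. For $z<\min_j\beta_j$ put
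\[
 \Lambda(z)=\sum_{j=1}^m\ \prod_{i=j}^m\frac{\beta_i}{\beta_i-z},
\]
and put $\Lambda(z)=\infty$ otherwise. Define
\[
 c_+=\inf_{z>0}\frac{\ln\Lambda(z)}z,\qquad
 c_-=\sup_{z<0}\frac{\ln\Lambda(z)}z,\qquad x_*=\frac1{c_+-c_-}.
\]
Here $\Lambda(z)=\E\sum_je^{zS_j}$. By Jensen's inequality
$\ln\Lambda(z)\ge\ln m+z\bar S$, where $\bar S=m^{-1}\sum_j\E S_j$. Hence
$c_-\le\bar S<\bar S+(\ln m)/\min_j\beta_j\le c_+$, and $0<x_*<\infty$.

\begin{theorem}\label{th-length}
Consider (\ref{eq-model}) with identical steps, $m\ge2$, and the input
$R=1_{[0,T_0]}$. Let $T_0\to\infty$ and $n/T_0\to x\in(0,\infty)$.
\begin{itemize}
\item[1.] If $x<x_*$, then $\sigma(X_n)/\sigma(R)\to1-x/x_*$.
\item[2.] If $x>x_*$, then $\Delta_0(X_n,\varphi)\to0$. In particular
$\sigma(X_n)\to\sigma(\varphi)$.
\end{itemize}
\end{theorem}

So the duration falls linearly with the length, up to the critical length
$n_*=x_*T_0$. A cascade shorter than $n_*$ by a fixed fraction reports the
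duration of the stimulus. One that is longer by a fixed fraction emits
the standard pulse. The reason is that each step delays the leading edge
of the signal by about $c_+$, and the trailing edge only by about $c_-$.

\begin{proof}
For $U=\T^n$, the delays $S_\nu$ in (\ref{eq-rep}) are the positions in
generation $n$ of a branching random walk, in which each particle has $m$
children with displacements distributed as $(S_1,\dots,S_m)$. Thus
\[
 \T^nR(t)=\Prob\big(\max_\nu S_\nu\le t\le T_0+\min_\nu S_\nu\big).
\]
(For small ball events of branching random walks, see
also~\cite{winstein}.) We use the Hammersley--Kingman--Biggins
theorem~\cite{biggins}: if $\Lambda$ is finite near $0$, then
$\max_\nu S_\nu/n\to c_+$ and $\min_\nu S_\nu/n\to c_-$ almost surely.

Let $x<x_*$. The function $u(s)=\T^nR(T_0s)$ tends to $1$ on
$(xc_+,\,1+xc_-)$, and to $0$ outside the closure of this interval. The
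interval has length $1-x/x_*$. Since $u\le1$ is log-concave, for large
$T_0$ it is dominated by a fixed exponentially decaying function. So its
moments converge, which proves part 1. We also obtain
$\omega(X_n)/T_0\to1-x/x_*$.

Let $x>x_*$, and choose $x'\in(0,x_*)$ with
$C_*(1-x'/x_*)<(x-x_*)/2$. At step $\lfloor x'T_0\rfloor$ the signal is a
pulse of width $(1-x'/x_*+o(1))T_0$. By Lemma~\ref{lm-width}, for large
$T_0$ its orbit is regular from step $l=\lceil(x+x_*)T_0/2\rceil$ on.
Lemma~\ref{lm-uniform} gives $\Delta_0(X_n,G_n)\le C\rho^{\,n-l}\to0$, and
$\Delta_0(G_n,\varphi)\to0$ by the proof of Theorem~\ref{th-pulse}.
\end{proof}

\begin{example}
For two independent sites, $\Lambda(z)=2\beta/(\beta-z)$. The numbers
$\beta c_\pm$ are the two roots of $2ye^{1-y}=1$, approximately $2.678$
and $0.232$. Hence
\[
 n_*\approx0.409\,\beta T_0 .
\]
The reciprocals $0.373$ and $4.311$ of these roots are the familiar
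constants for the saturation level and the height of a random binary
search tree. The substitution behind (\ref{eq-explicit}) leads to the
recursion $y_{n+1}'=y_n^2$ used in that subject~\cite{drmota}.
\end{example}

\section{Cascades with saturation}\label{sec-saturation}

In passing from (\ref{eq-full}) to (\ref{eq-model}) we make an error at
every step. Proposition~\ref{pr-contract} prevents these errors from
accumulating in the shape of the signal.

\begin{theorem}\label{th-saturation}
Fix numbers of sites and off rates satisfying (H), and an input $R$. There
are $\eps_0>0$, $C$ and $\rho_1<1$, depending on these data, with the
following property. For every $n$, and all on rates and total
concentrations for which the solution of (\ref{eq-full}) satisfies
(\ref{eq-weak}) at steps $1,\dots,n$ with some $\eps\le\eps_0$, that
solution satisfies
\[
 \Delta_0(X_n,G_n)\le C(\rho_1^n+\eps).
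\]
Here $(G_n)$ is the impulse response of (\ref{eq-model}).
\end{theorem}

\begin{proof}
In this proof constants may depend on the fixed data. Consider step $i$,
and drop that index from the rates. Put $f=X_{i-1}/\sup X_{i-1}$,
$\eps_j=\tilde\alpha_j\sup X_{i-1}/\beta_j\le\eps$, and
$y_j=X_{i,j}/(X_{\tot,i}\,\eps_1\cdots\eps_j)$. Then (\ref{eq-full}) reads
\[
 y_0=1-\sum_{j=1}^m\eps_1\cdots\eps_j\,y_j,\qquad
 y_j=\F_{\beta_j}(fy_{j-1})
 -\eps_{j+1}\frac{\beta_{j+1}}{\beta_j}\,\F_{\beta_j}(fy_j-y_{j+1}),
\]
where the last term is absent for $j=m$. This is a linear system for
$y_1,\dots,y_m$. In the norm $\nrm\cdot_o$ each filter has norm at most
$2$, and multiplication by $f$ has norm at most $1$. So the system is an
$O(\eps)$ perturbation of the triangular system (\ref{eq-T}). By a Neumann
series, each $y_j$, $j\ge1$, differs from its unperturbed value by at most
$C\eps\nrm f_o$. By homogeneity we conclude:
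\begin{equation}\label{eq-pert}
 \text{if } g\propto X_{i-1}\text{ and }\nrm g_o\le B,\text{ then }
 \nrm{\kappa X_i-\T_ig}_o\le C(B)\,\eps\ \text{ for some }\kappa>0 .
\end{equation}
This also holds with any smaller exponent in place of $\mu$. When $m\ge2$
the exponent in the conclusion may be doubled, because
$y_m=\F_{\beta_m}(fy_{m-1})$.

The input has finite norm for some exponent $2^{-l}\mu$. By
(\ref{eq-pert}) and Lemma~\ref{lm-basic}(a), at any fixed step after the
first $l$ multisite steps, the suitably scaled outputs of (\ref{eq-full})
and (\ref{eq-model}) differ by $O(\eps)$ in the norm with exponent $\mu$.
By Lemma~\ref{lm-entry}, the output of (\ref{eq-full}) therefore has type
$(D,C\eps)$ at a fixed large step $n_1$. Up to that step the same
estimates show that $\Delta_0(X_n,G_n)$ is bounded.

Now apply Proposition~\ref{pr-contract} with $D+1$ in place of $D$. Over a
block of $k_*$ steps the normalizing factor is bounded, by
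Lemma~\ref{lm-basic}(c). So the errors (\ref{eq-pert}) add at most $C\eps$
to the remainder, and
\[
 \psi'\le(1-\delta/2)\psi+C\eps,\qquad r'\le r_0/2+C\eps .
\]
For $\eps_0$ small, the conditions $\psi\le D+1$ and $r\le r_0$ persist,
and $\psi\le C(\rho_1^n+\eps)$ at the ends of the blocks. Within a block,
use (\ref{eq-type}) and (\ref{eq-pert}).
\end{proof}

\begin{example}
Bounded duration is compatible with unbounded amplification at bounded on
rates. Take identical steps with $m\ge2$, an input $R$, a small $\eps$, and
$\alpha>0$. Choose successively
\[
 \tilde\alpha_{i,j}=\frac{\eps\beta_j}{\sup X_{i-1}},\qquad
 X_{\tot,i}=\frac{\alpha\sup X_{i-1}}{\eps\beta_+}.
\]
Every step is $\eps$-weakly activated, and the on rates
$\tilde\alpha_{i,j}X_{\tot,i}$, in the normalization of~\cite{csd}, are at
most $\alpha$. In the proof above $\sup y_m$ is bounded below, uniformly in
$i$: for $i\le n_1$ by closeness to (\ref{eq-model}), and afterwards by
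Lemma~\ref{lm-basic}(c) and (\ref{eq-pert}). Hence
$\sup X_i\ge c\,\alpha\eps^{m-1}\sup X_{i-1}$, with $c$ independent of $i$
and $\alpha$. For a fixed large $\alpha$ the peak at least doubles at every
step, while $|\sigma(X_n)-\sigma(\varphi)|\le C\eps+o(1)$. In a linear
cascade with on rates at most $\alpha$, amplifying the peak by a factor
$K>1$ forces $\sigma^2\ge2e\ln K/\alpha^2$. Note that the rates and
concentrations here are tuned to the given input.
\end{example}

\section{Conclusions}

Weak activation leads to different laws for one-site and multisite
kinases. With one site, squared durations add, and the length is a
compromise between gain and sharpness. Under (H), the cascade regenerates
the signal: its shape and duration are determined by the last steps, up to
an exponentially small error. For identical multisite steps and a long
rectangular stimulus, the relevant length is $T_0/(c_+-c_-)$, beyond which
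the output is a universal pulse.

These results concern shape and timing. The amplitude in (\ref{eq-model})
is homogeneous of degree $m_1\cdots m_n$ in the input, and so is very
sensitive to it. We have not computed the best rate $\rho$, and the theorems
do not cover strong activation, feedback, or sequestration of kinases in
complexes.

\appendix

\section{The width of a pulse}\label{app-width}

We prove Lemma~\ref{lm-width}. Let $f$ be a pulse with maximum $1$, peak
time $o$, and width at most $\omega$. Since $\ln(10/9)>1/10$,
log-concavity gives
\begin{equation}\label{eq-tail}
 f(t)\le2e^{-|t-o|/(10\omega)},\qquad
 |w_f(t)|\ge\frac1{10\omega}\quad\text{for }|t-o|>\omega .
\end{equation}
Let $U$ consist of $k$ steps. By Lemma~\ref{lm-basic}(a),(c), we have
$Uf\le Ce^{-c|t-o|}$ and $Uf(o+1)\ge c$, with constants depending on $k$
and $\omega$. If $o'$ is the peak time of $Uf$, it follows that
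\begin{equation}\label{eq-crude}
 \max Uf\ge c(k,\omega),\qquad \omega(Uf)+|o'-o|\le C(k,\omega).
\end{equation}

Now let $k=2M$, so that $4\le N\le M^{2M}$. We claim that there is
$\omega_0\ge1/\beta_-$ such that
\begin{equation}\label{eq-shrink}
 \omega(f)>\omega_0\quad\Longrightarrow\quad
 \omega(Uf)\le\omega(f)-\frac1{8\beta_+}.
\end{equation}
Let $I=\{f\ge0.9\}$. By log-concavity, $f\ge0.9^{1/(4N)}$ on an interval of
length $\omega(f)/(4N)$. So, for $\omega_0$ large,
\[
 \max Uf\ge0.9^{1/4}\ \Prob\Big(\max_\nu S_\nu<\frac{\omega(f)}{4N}\Big)
 \ge0.9^{1/2}.
\]
Let $Y(t)$ be the number of $\nu\in\{1,2,3,4\}$ with $t-S_\nu\notin I$.
By (\ref{eq-rep}) and convexity,
\[
 Uf(t)\le\E\,0.9^{Y(t)}\le1-(1-0.9^4)\,\E Y(t)/4 .
\]
If $Uf(t)\ge0.9\max Uf$, this implies
\[
 \frac{\E Y(t)}4\le\frac{1-0.9^{3/2}}{1-0.9^4}<\frac7{16}.
\]
For two such times $t<t'$, there is therefore an index $\nu$ for which both
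$t-S_\nu$ and $t'-S_\nu$ lie in $I$ with probability greater than $1/8$.
That event confines $S_\nu$ to an interval of length
$\omega(f)-(t'-t)$. The density of $S_\nu$ is at most $\beta_+$, so
$\omega(f)-(t'-t)\ge1/(8\beta_+)$. This proves (\ref{eq-shrink}).

Divide the steps into blocks of $2M$. If $\omega(f)>\omega_0$, then by
(\ref{eq-shrink}) the width falls to at most $\omega_0$ within
$C_*\omega(f)$ steps. Once it is at most $\omega_0$, (\ref{eq-crude}) and
(\ref{eq-shrink}) keep it below $\max\{\omega_0,C(2M,\omega_0)\}$ at the
ends of all later blocks. Within the blocks it is bounded by
(\ref{eq-crude}). \qed

\section{Properties of regular orbits}\label{app-regular}

We prove Lemma~\ref{lm-regular}, leaving the lower bound for $-w'$ to the
end.

\medskip\noindent\emph{Part (a).}
The first assertions are (\ref{eq-tail}). By (\ref{eq-crude}), the
normalizing factor at each step lies in $[1,C]$, and
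$|o_{n+1}-o_n|\le C$. Lemma~\ref{lm-basic}(a), applied to $G_{n-M}$ and
$0$, gives the bound for $G_n'$ at ages at least $M$. By
Lemma~\ref{lm-basic}(b), $G_n'$ is $C$-Lipschitz at ages greater than $M$.

It remains to bound the lag from below. Apply (\ref{eq-T}) to $f=G_n$, and
write $o=o_n$. All the $y_j$ are nondecreasing on $(-\infty,o]$, so
\[
 (\T f)'(o)=\beta_m\big[y_{m-1}(o)-\F_{\beta_m}(fy_{m-1})(o)\big]
 \ge\beta_m\,y_{m-1}(o)\,\big[1-\F_{\beta_m}f(o)\big].
\]
The last bracket is at least $0.1\,e^{-\beta_+\omega_*}$. Since $f$ is
Lipschitz, $f\ge1/2$ on $[o-c,o]$, and Lemma~\ref{lm-basic}(c) gives
$y_{m-1}(o)\ge c$. Thus $(\T f)'(o)\ge c$. As $(\T f)'$ is $C$-Lipschitz,
it is positive on an interval $[o,o+c]$. By log-concavity,
$o_{n+1}\ge o+c$.

\medskip\noindent\emph{Part (b), except the lower bound for $-w'$.}
By (a), there is $k=k(L)$ with $L+1\le o_n-o_{n-k}\le Ck$ at all large
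ages. Apply Lemma~\ref{lm-basic}(c) to $G_{n-k}$, with $p=o_{n-k}$ and
$\eta=1$. This gives $G_n\ge c(L)$ on $[o_n-L,o_n+L]$. Since $G_n'$ is
bounded and Lipschitz, $w_{G_n}$ is $C(L)$-Lipschitz there.

\medskip\noindent\emph{Part (c).}
Write $G=G_n$ and assume $o_n=0$. By the above, $G^{[d]}$, and hence $W$,
is positive on $[-1,\infty)$. The function $W$ is nondecreasing before $0$
and nonincreasing after $d$, so $W(p)=1$ for some $p\in[0,d]$. The ratios
$W/G$ and $G^{[d]}/W$ are nondecreasing. Comparison with their values at
$p$ gives $W\ge G$ for $t\ge p$, and $W\ge G^{[d]}$ for $t\le p$.
Comparison with their values at $0$ and $d$ gives $W\le G$ for $t\le0$,
and $W\le G^{[d]}$ for $t\ge d$. On $[0,d]$ the stated upper bound equals
$1$. The norm estimate follows from the bound for $G'$.

\medskip\noindent\emph{Part (d).}
Keep $o_n=0$, and put $q=\omega_*+D+1$. By (a),
\[
 \int_0^q(w_{G^{[d]}}-w_G)=\int_{-d}^0w_G-\int_{q-d}^qw_G\ge2\mu d .
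\]
So one of the ordered pairs $(f,g)=(G,W)$ and $(f,g)=(W,G^{[d]})$ satisfies
$\int_0^q(w_g-w_f)\ge\mu d$. By (a), we can choose $k\ge M$ and $L'$,
depending only on $D$ and $L$, such that
\[
 [o_{n+k}-L,\,o_{n+k}+L]\subset[q+1,L'] .
\]
From now on constants may depend on $D$ and $L$. Let $f_l,g_l$ be the
images of $f,g$ after $l\le k$ steps, without normalization. By (c) and the
lower bound for $G$, we have $f(-1),g(-1)\ge c$. By
Lemma~\ref{lm-basic}(c), the $f_l$, the $g_l$ and all intermediate signals
lie in $[c,1]$ on $[-1/2,L']$.

Put $p_l=q+l/k$, and suppose that $l<k$ and
\begin{equation}\label{eq-gap}
 \int_0^{p_l}(w_{g_l}-w_{f_l})\ge cd .
\end{equation}
This holds for $l=0$. Let $\tilde f\preceq\tilde g$ be the signals entering
the last filter of the next step. They are obtained by multiplying
$f_l,g_l$ by an ordered pair, so they also satisfy (\ref{eq-gap}). For
$s\in[-1/2,0]$ and $t\in[p_l,L']$,
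\[
 \tilde f(s)\tilde g(t)-\tilde f(t)\tilde g(s)
 =\tilde f(t)\tilde g(s)\Big[\exp\int_s^t(w_{\tilde g}-w_{\tilde f})-1\Big]
 \ge c'd .
\]
By (\ref{eq-wronski}), $w_{g_{l+1}}-w_{f_{l+1}}\ge c''d$ on $[p_l,L']$.
This gives (\ref{eq-gap}) for $l+1$, with a smaller constant. After $k$
steps we have $w_{g_k}-w_{f_k}\ge cd$ on $[q+1,L']$, which proves (d).

\medskip\noindent\emph{The lower bound in (b).}
Apply (d) with $D=1$ and $W=G_n$. The first alternative is impossible for
$d>0$, so $w_H(t-d)-w_H(t)\ge c(L)d$ for $|t-o_{n+k}|\le L$. Divide by $d$
and let $d\to0$. \qed

\section{Trapping an arbitrary input}\label{app-entry}

\begin{lemma}\label{lm-entry}
Consider (\ref{eq-model}) under (H), with impulse response $(G_n)$. For
every input there is $D$ such that $G_n\preceq X_n\preceq G_n^{[D]}$ for all
large $n$.
\end{lemma}

\begin{proof}
We may assume $X_n=\T_nX_{n-1}$. Since $w_{X_1}\ge-\beta_{1,m_1}$ and
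$t_{X_1}\ge0$, we have $G_1\preceq X_1$. Hence $G_n\preceq X_n$, and so
$G_n=O(X_n)$ as $t\to\infty$, for every $n$. It suffices to prove the upper
bound at one step.

Let $\gamma(f)$ be the supremum of the $\gamma$ with $f=O(e^{-\gamma t})$.
Then $\gamma(fg)\ge\gamma(f)+\gamma(g)$, and
$\min\{\beta,\gamma(f)\}\le\gamma(\F_\beta f)\le\beta$. In particular
$0<\gamma(X_n)\le\beta_+$ for $n\ge1$. Write $X_n=\F_{b_n}h_n$, where
$b_n=\beta_{n,m_n}$ and $h_n=X_{n-1}y_{m_n-1}$. Call step $n$
\emph{rate limiting} if $\gamma(h_n)>b_n$. At any other step,
\[
 \gamma(X_n)\ge\gamma(h_n)\ge
 \begin{cases}
 \gamma(X_{n-1}),& m_n=1,\\
 \gamma(X_{n-1})+\min\{\beta_-,\gamma(X_{n-1})\},& m_n\ge2 .
 \end{cases}
\]
Since $\gamma(X_n)$ is bounded, (H) implies that there are infinitely many
rate limiting steps. Choose two of them, $2\le l<n$.

Write $f\asymp g$ if $f/g$ is bounded above and below by positive numbers
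for large $t$. At step $l$ we have $X_l\asymp e^{-b_lt}$. Also
$e^{-b_lt}=O(G_l)$ and $G_l=O(X_l)$, so $X_l\asymp G_l$. On $\Pos$, the
relation $\asymp$ is preserved by products and by filters. Therefore
\[
 v_X:=w_{X_n}+b_n=b_nh_n/X_n\qquad\text{and}\qquad v_G:=w_{G_n}+b_n
\]
satisfy $v_X\asymp v_G$.

Since step $n$ is rate limiting, $v_X$ tends to zero exponentially, and
hence so does $v_G$. For $t>0$, the function $v_G$ is positive and
nonincreasing, and it is a quotient of exponential polynomials with real
exponents. So $v_G(t+1)/v_G(t)$ has a limit less than $1$. We can thus
choose $t_1>t_{X_n}$, $B$ and $\vartheta<1$ such that
\[
 v_X(t)\le B\,v_G(t),\qquad v_G(t+1)\le\vartheta\,v_G(t)\qquad(t\ge t_1).
\]
Take an integer $j\ge1$ with $B\vartheta^j\le1$, and put $D=t_1+j$. For
$t>D$,
\[
 v_X(t)\le B\vartheta^j\,v_G(t-j)\le v_G(t-D).
\]
For $t\le D$ we have $w_{G_n^{[D]}}=+\infty$. Hence
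$X_n\preceq G_n^{[D]}$.
\end{proof}

\end{document}
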